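# Multiplier Cones for Nonlinear Scalarization Functions in Finite Dimensions and a Sharp Condition on Abnormal Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We strengthen the estimate of Bao, Tammer and Hillmann for the limiting subdifferential of the scalarization function of a variable domination structure. In finite dimensions, under their standing assumptions and without qualification conditions, the asymptotic multipliers of each subgradient contain, up to an arbitrarily small error, the whole field of normals of a fixed cone. Their estimate therefore holds unless the abnormal multipliers have the same property. This is the weakest sufficient condition expressible as an upper bound on the abnormal multipliers and the sides from which they arise. When there are no abnormal multipliers, we obtain a smaller estimate. We also show that the original theorem fails in every infinite-dimensional Asplund space.

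**Key Words:** Variable domination structure, nonlinear scalarization, limiting subdifferential, abnormal multipliers, qualification conditions.

**Mathematics subject classifications (MSC 2020):** 49J52, 49J53, 90C29

## 1 Introduction

Let $Y$ be an Asplund space, $k\in Y\setminus\{0\}$, and let $C:Y\rightrightarrows Y$ be a variable domination structure with scalarization function

$$\varphi(y):=\inf\{t\in\mathbb R:\ y\in tk-C(y)\}.\tag{1}$$

Fix $\bar y\in Y$, put $\bar t:=\varphi(\bar y)$ and $\bar z:=\bar tk-\bar y$, and assume the following.

**(H)** Each $C(y)$ is closed, contains $0$, and satisfies $C(y)+(0,+\infty)k\subseteq\operatorname{int}C(y)$ and $\mathbb Rk-C(y)=Y$. The value $\bar t$ is finite, and $\operatorname{gph}C$ is locally closed around $(\bar y,\bar z)$.

The main result of Bao, Tammer and Hillmann [4, Theorem 4.7] asserts that

$$\partial_L\varphi(\bar y)\subseteq\bigcup_{k^*(k)=1}\big(k^*+D_L^*C(\bar y,\bar z)(k^*)\big)\tag{2}$$

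under the qualification conditions

$$k^*(k)=0,\quad k^*\in D_L^*\varphi(\bar y)(0)\ \Longrightarrow\ k^*=0,\tag{3}$$

$$k^*(k)=0,\quad -k^*\in D_L^*C(\bar y,\bar z)(k^*)\ \Longrightarrow\ k^*=0.\tag{4}$$

Thus (2) gives each subgradient one multiplier $k^*$, provided that all *abnormal multipliers* are excluded by (4).

Which abnormal multipliers really obstruct (2), and how many multipliers must a subgradient have? We answer both questions for $\dim Y<\infty$. To each multiplier we attach the side from which the points $y+z$, $(y,z)\in\operatorname{gph}C$, that generate it approach the line $\mathbb Rk$. A set of such pairs is called *integrable* if it contains, up to an arbitrarily small error, the whole subgradient field of the Lipschitz scalarization function of a fixed cone. Under (H) we prove the following.

1. The asymptotic multipliers of every $y^*\in\partial_L\varphi(\bar y)$ form an integrable set. Hence (2) holds whenever the abnormal pairs form a nonintegrable set. Under (4) alone, the right-hand side of (2) can be reduced (Theorem 4.3).
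2. An upper bound $\mathcal K$ on the abnormal pairs guarantees (2) if and only if $\mathcal K$ is not integrable (Theorem 4.4).

We also show that (H), (3) and (4) do not imply (2) in any infinite-dimensional Asplund space (Proposition 5.5). The closest earlier work is as follows.

— For a fixed set, (1) goes back to Gerth and Weidner [9], and its subdifferentials are computed in [3, 4, 15].

— In finite dimensions, (4) alone yields (2) by the classical preimage rule [17, Theorem 6.14]. It can be replaced by metric subregularity [11], with directional refinements in [5, 12], or by asymptotic regularity [13]. Example 5.3 satisfies our condition and neither of these. We do not claim that they imply ours.

— Pseudo- and quasi-normality [2, 7] and the asymptotic stationarity conditions of [6] link a multiplier to the direction in which a constraint is violated. A condition of this kind is one case of Corollary 5.1.

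— Our coderivatives from a side are modelled on directional coderivatives [10], but only the direction transversal to $\mathbb Rk$ is prescribed. Obtaining multipliers from a value function is a classical device [16], with directional versions in [1, 12].

The main new step is Theorem 3.2, which replaces a non-Lipschitz value function by a positively homogeneous Lipschitz function.

Section 2 collects the tools. Section 3 treats fixed sets, and Section 4 treats variable structures. Section 5 contains verifiable conditions and examples.

## 2 Preliminaries

### 2.1 Subdifferential calculus

Unless stated otherwise, spaces are Euclidean. We write $\widehat\partial,\widehat N,\widehat D^*$ for the Fréchet constructions and $\partial_L,N_L,D_L^*$ for the limiting ones; see [14, 17]. In particular, $x^*\in\widehat D^*C(y,z)(k^*)$ means $(x^*,-k^*)\in\widehat N((y,z);\operatorname{gph}C)$.

**Lemma 2.1.** ([17, Proposition 8.5 and Theorems 8.9, 8.15, 10.49])

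(i) *$\xi\in\widehat\partial f(x)$ if and only if there is a $C^1$ function $h$ with $h(x)=f(x)$, $\nabla h(x)=\xi$, and $h<f$ on a punctured neighborhood of $x$.*

(ii) *If $f$ is continuous and $(\zeta,0)\in N_L((x,f(x));\operatorname{epi}f)$, then $\zeta=\lim\lambda_j\xi_j$ for some $\lambda_j\downarrow0$, $x_j\to x$ and $\xi_j\in\widehat\partial f(x_j)$.*

(iii) *If a Lipschitz function $q$ attains its minimum over a closed set $T$ at $x$, then $0\in\partial_Lq(x)+N_L(x;T)$.*

(iv) *For Lipschitz functions $q$ and $g:\mathbb R\to\mathbb R$, one has $\partial_L(g\circ q)(x)\subseteq\bigcup_{\lambda\in\partial_Lg(q(x))}\partial_L(\lambda q)(x)$.*

We use two consequences of (i) freely. If $f\le g$ near $x$ with equality at $x$, then $\widehat\partial f(x)\subseteq\widehat\partial g(x)$. If $\Phi(t,x)$ is $C^1$ with $\Phi_t>0$, then the implicit function theorem gives $\widehat\partial[\Phi(f(\cdot),\cdot)](x)=\Phi_t\widehat\partial f(x)+\nabla_x\Phi$.

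The following stability property is also standard.

**Lemma 2.2.** *Let $g_j$ be finite and lower semicontinuous (lsc) on a fixed neighborhood of $u$. Suppose that $f(u')\le\liminf g_j(u_j')$ whenever $u_j'\to u'$ in this neighborhood, and that $g_j(u_j^0)\to f(u)\in\mathbb R$ for some $u_j^0\to u$. Then every $\xi\in\widehat\partial f(u)$ is a limit of elements $\xi_j\in\widehat\partial g_j(u_j)$ with $u_j\to u$ and $g_j(u_j)\to f(u)$.*

*Proof.* Take $h$ from Lemma 2.1(i) and let $u_j$ minimize $g_j-h$ on a small closed ball around $u$. The upper limit of the minimal values is at most $0$. Every cluster point $u'$ of $(u_j)$ therefore satisfies $f(u')\le h(u')$, and so equals $u$. Thus $g_j(u_j)\to f(u)$, and $\xi_j:=\nabla h(u_j)$ works for large $j$. □

### 2.2 Nonlinear scalarization

Let $2\le\dim Y<\infty$. Choose an inner product with $\|k\|=1$ and identify $Y^*$ with $Y$. Let $V:=k^\perp$, let $\Pi$ be the orthogonal projection onto $V$, and let $\mathbb S$ be the unit sphere of $V$. Put

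$$\mathbb S_0:=\mathbb S\cup\{0\},\qquad\mathbb H:=\{e\in Y:\ \|e\|=1,\ \langle e,k\rangle\ge0\}.$$

We write $[y]:=y/\|y\|$ and $[0]:=0$. Note that $\|[a]-[b]\|\le2\|a-b\|/\|b\|$ for $b\ne0$.

Under (H), define

$$G(y,v):=\inf\{t:\ tk-v-y\in C(y)\},\qquad y\in Y,\ v\in V.$$

Then $\varphi=G(\cdot,0)$, and the interiority assumption makes each $G(y,\cdot)$ upper semicontinuous. The isomorphism $(y,v,t)\mapsto(y,tk-v-y)$ maps $\operatorname{epi}G$ onto $\operatorname{gph}C$. Hence

$$x^*\in\widehat D^*C(y,tk-v-y)(k^*)\iff(x^*+k^*,\,k^*|_V,\,-k^*(k))\in\widehat N((y,v,t);\operatorname{epi}G).\tag{5}$$

For $k^*=k+\xi$ with $\xi\in V$, this says that $t=G(y,v)$ and $(x^*+k^*,\xi)\in\widehat\partial G(y,v)$.

In a Banach space, the definition of $G$ and (5) remain valid with $V=\ker\ell$, where $\ell\in Y^*$ and $\ell(k)=1$. In the Euclidean case we take $\ell=\langle k,\cdot\rangle$.

**Lemma 2.3.** *Let $Y$ be a Banach space and let $G_0:Y\times V\to\mathbb R$ be continuous with $G_0(0,0)=-1$. Then some structure $C$ satisfies* (H) *at $\bar y=0$ and has $G=G_0$ near $(0,0)$.*

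*Proof.* Take $C(y):=\{tk-v-y:\ v\in V,\ t\ge\min\{G_0(y,v),\ell(y)\}\}$. The choice $t=\ell(y)$, $v=\ell(y)k-y$ shows that $0\in C(y)$. The remaining assertions hold because the minimum is finite, continuous, and equal to $G_0$ near $(0,0)$. □

## 3 Conical models of nonconvex scalarization functions

A function $p$ on $V$ determines the fixed set $A_p:=\{tk-v:\ v\in V,\ t\ge p(v)\}$, whose scalarization function is $\varphi_{A_p,k}(v+tk)=p(v)+t$. We call $q:V\to\mathbb R$ *conical* if it is Lipschitz and positively homogeneous. In that case $A_q$ is a closed, possibly nonconvex cone, and $\partial_L\varphi_{A_q,k}(v)=k+\partial_Lq(v)$.

A *profile* is a compact, possibly empty set $\mathcal K\subseteq\mathbb S_0\times\mathbb H$ such that $(w,e)\in\mathcal K$ implies $(0,e)\in\mathcal K$. Its closed $\eta$-neighborhood $\mathcal K_\eta$ in $\mathbb S_0\times\mathbb H$, for the maximum of the two distances, is again a profile.

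The profile $\Gamma(p)$ of a function $p$ consists of all $(w,e)\in\mathbb S_0\times\mathbb H$ for which there are $v_j\to0$ and $\xi_j\in\widehat\partial p(v_j)$ with $[k+\xi_j]\to e$ and, if $w\ne0$, $[v_j]\to w$. For conical $q$,

$$\Gamma(q)=\{(w,[k+\xi]):\ w\in\mathbb S_0,\ \xi\in\partial_Lq(w)\}.$$

To show that $\Gamma(q)$ lies in a given profile, it suffices to check the pairs with $\xi\in\widehat\partial q(w)$.

**Definition 3.1.** *A profile $\mathcal K$ is* **integrable** *if for every $\eta>0$ there is a conical function $q$ with $\Gamma(q)\subseteq\mathcal K_\eta$.*

For Lipschitz $p$, the next theorem follows from the familiar passage to the subderivative at $0$; cf. [17, Chapter 8]. In general the subderivative takes infinite values, and $p$ may grow at different rates in different directions. We therefore glue finitely many blow-ups taken at different scales.

**Theorem 3.2.** *If $p$ is finite and lsc near $0\in V$ and continuous at $0$, then $\Gamma(p)$ is integrable.*

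*Proof.* Assume $p(0)=0$ and fix $\varepsilon\in(0,1/20)$. We construct a conical $q$ with $\Gamma(q)\subseteq\Gamma(p)_{10\varepsilon}$. For $w\in\mathbb S$ and nonempty compact $E\subseteq\mathbb S$, put

$$p_0(w):=\liminf_{u\to0,\ [u]\to w}\frac{p(u)}{\|u\|},\qquad\mu(E):=\liminf_{u\to0,\ [u]\in E}\frac{p(u)}{\|u\|}.$$

*Step 1: choice of directions.* We assign a point $w(E)\in E$ to each $E$. If $\mu(E)$ is finite, choose it with $p_0(w(E))\le\mu(E)$.

Suppose that $\mu(E)=\sigma\infty$ with $\sigma=\pm1$. If $\sigma=1$, fix a small $\bar r>0$ such that $p(u)>0$ whenever $[u]\in E$ and $\|u\|\le\bar r$. For small $r>0$ define

$$m(r):=\begin{cases}\min\{p(u):\ [u]\in E\cup\{0\},\ \|u\|\le r\},&\sigma=-1,\\ \min\{p(u):\ [u]\in E,\ r\le\|u\|\le\bar r\},&\sigma=1.\end{cases}$$

The function $m$ is monotone, and $m(r)\to0$ as $r\downarrow0$ by continuity of $p$ at $0$. Moreover, $|m(r)|/r$ is unbounded as $r\downarrow0$. This is clear for $\sigma=-1$. For $\sigma=1$ and any $K>0$, there is $r_K$ such that $m(r)\ge\min\{Kr,m(r_K)\}$, and $m(r_K)>0$.

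A bound $|m(2r)-m(r)|\le Kr$ for all small $r$ would give $|m(r)|\le Kr$ by telescoping. Hence there are $r_j\downarrow0$ such that the numbers $m(r_j)$ and $m(2r_j)$, ordered as $a_j<b_j$, satisfy $(b_j-a_j)/r_j\to\infty$. The value $a_j$ is attained at a point $r_j\bar u_j$ with $[\bar u_j]\in E$ and $1\le\|\bar u_j\|\le2$. Pass to a subsequence with $\bar u_j\to\bar u$ and set $w(E):=[\bar u]$. For $[u]\in E$ we have

$$p(r_ju)\ge b_j\quad\text{if }\ \sigma=-1,\ \|u\|\le1,\quad\text{or if }\ \sigma=1,\ 2\le\|u\|\le\bar r/r_j.\tag{6}$$

Now put $E_1:=\mathbb S$, $w_i:=w(E_i)$ and $E_{i+1}:=\{w\in E_i:\ \angle(w,w_i)\ge\varepsilon\}$. By compactness we reach the empty set after finitely many steps. The caps $U_i:=\{w\in\mathbb S:\ \angle(w,w_i)\le\varepsilon\}$ cover $\mathbb S$. The set $O_i:=\mathbb S\setminus\bigcup_{l<i}U_l$ is open in $\mathbb S$ and contained in $E_i$.

Since $\mu(E_i)$ is nondecreasing, the indices form three consecutive, possibly empty blocks $I_{-1},I_0,I_1$, on which $\mu(E_i)$ is $-\infty$, finite, and $+\infty$, respectively. With $U_-:=\bigcup_{i\in I_{-1}}U_i$, there is $\mu_0\in\mathbb R$ such that

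$$p_0\ge\mu_0\quad\text{on }\mathbb S\setminus U_-.\tag{7}$$

Indeed, this set is either empty or equal to $O_i$ for the first $i\notin I_{-1}$.

*Step 2: the blow-ups.* Choose $C^1$ functions $\chi$ and $\beta$ on $\mathbb R$ as follows. The function $\chi$ is bounded below, $0<\chi'\le1$, and $\chi(t)=t$ for $t\ge\operatorname{arsinh}\mu_0-1$. We extend it to $\pm\infty$ by its limits. The function $\beta$ is nonnegative, $|\beta'|\le1$, and $\beta(s)=|s|$ for $|s|\ge1$.

For $i\in I_0$ and $u\in V\setminus\{0\}$, set $f_i(u):=\chi(\operatorname{arsinh}p_0([u]))$. For $i\in I_\sigma$, $\sigma=\pm1$, take the sequences belonging to $E_i$, put $c_j:=(a_j+b_j)/2$ and $h_j:=\sqrt{r_j(b_j-a_j)}$, and set

$$\alpha_j(u):=\exp\frac{p(r_ju)-c_j}{h_j},\qquad f_i(u):=\liminf_{j\to\infty,\ u'\to u}\alpha_j(u')+\beta(\ln\|u\|-2\sigma).$$

Note that $r_j=o(h_j)$ and $h_j=o(b_j-a_j)$. In particular, $\alpha_j(\bar u_j)\to0$.

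Every $f_i$ is lsc, bounded below, and finite somewhere on the ray through $w_i$. For $i\notin I_0$ it is nonnegative and tends to $+\infty$ as $\|u\|\to0$ or $\|u\|\to\infty$. Furthermore,

$$i\in I_{-1},\quad f_i(u)<\infty\quad\Longrightarrow\quad[u]\in U_-.\tag{8}$$

To see this, note that $b_j\le0$ in this case. Along a subsequence, some $u_j\to u$ then satisfy $p(r_ju_j)\le-(b_j-a_j)/2+O(h_j)$. Thus $p_0([u])=-\infty$, and (7) applies.

Write $\nu(w,\tau):=(k+w\sinh\tau)/\cosh\tau$. This is a unit vector for $w\in\mathbb S$.

**Claim.** *If $\zeta\in\|u\|\,\widehat\partial f_i(u)$, there is $n\in Y$ with $\|n\|\le1$ such that $([u],[n+\zeta])\in\Gamma(p)$ whenever $n+\zeta\ne0$. One can take $n=\sigma[u]$ if $i\in I_\sigma$, $\sigma=\pm1$, and $[u]\in O_i$. One can take $n=\nu([u],f_i(u))$ if $i\in I_0$ and $[u]\notin U_-$.*

Let $i\in I_\sigma$, $\sigma=\pm1$. Apply Lemma 2.2 to a suitable subsequence of $\alpha_j+\beta(\ln\|\cdot\|-2\sigma)$. We obtain $u_j\to u$, with $\alpha_j(u_j)$ bounded, and $\xi_j\in\widehat\partial p(r_ju_j)$ such that

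$$\lambda_j\xi_j+\beta'(\ln\|u_j\|-2\sigma)[u_j]\to\zeta,\qquad0<\lambda_j:=\alpha_j(u_j)\|u_j\|r_j/h_j\to0.$$

Hence $\lambda_j(k+\xi_j)\to n+\zeta$ with $n:=-\beta'(\ln\|u\|-2\sigma)[u]$. If $[u]\in O_i$, then (6) and $f_i(u)<\infty$ force $\|u\|\ge1$ for $\sigma=-1$ and $\|u\|\le2$ for $\sigma=1$. In both cases $n=\sigma[u]$.

Let $i\in I_0$. Apply Lemma 2.2 to $u'\mapsto\chi\big(\operatorname{arsinh}(p(r_ju')/(r_j\|u'\|))\big)$, where the scales $r_j\downarrow0$ now realize the lower limit $p_0([u])$. We obtain $u_j\to u$, $\xi_j\in\widehat\partial p(r_ju_j)$ and $\zeta_j\to\zeta$ with

$$\frac{\chi'(\tau_j)}{\cosh\tau_j}(k+\xi_j)=\chi'(\tau_j)\,\nu([u_j],\tau_j)+\zeta_j,\qquad\chi(\tau_j)\to f_i(u),$$

where $\tau_j$ is the argument of $\chi$ at $u_j$. Let $n$ be a cluster point of $\chi'(\tau_j)\nu([u_j],\tau_j)$. If $[u]\notin U_-$, then (7) gives $\chi(\tau_j)=\tau_j$ and $\chi'(\tau_j)=1$ for large $j$. This proves the claim.

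*Step 3: gluing.* Put $M_i:=0$ for $i\in I_0$. For the other indices choose constants $M_i$ so that, with $B_i:=M_i+1+\inf_{[u]=w_i}f_i(u)$,

$$B_l<M_i+\inf f_i\quad\text{whenever }l<i\text{ and }\{l,i\}\not\subseteq I_0,\tag{9}$$

$$B_i\le-1/\varepsilon\quad(i\in I_{-1}),\qquad M_i\ge1/\varepsilon\quad(i\in I_1).\tag{10}$$

This is achieved by treating first $I_1$ in increasing order and then $I_{-1}$ in decreasing order. Let

$$\Lambda:=\max_iB_i-\min_i(M_i+\inf f_i)\ge1,\qquad\rho(d):=\frac{d+\Lambda\max\{d-\varepsilon,0\}}{\varepsilon}.$$

Define $q(0):=0$ and, for $v\ne0$,

$$\theta(v):=\min_i\,\min_{u\ne0}\big\{M_i+f_i(u)+\rho(\angle(u,v))\big\},\qquad q(v):=\|v\|\sinh\theta(v).$$

The minima are attained. The function $\theta$ is constant on rays and Lipschitz on $\mathbb S$, so $q$ is conical. Since $\rho(\varepsilon)=1$,

$$\theta\le B_l\quad\text{on }U_l.\tag{11}$$

*Step 4: subgradients on the sphere.* Let $w\in\mathbb S$, $\xi\in\widehat\partial q(w)$ and $\tau:=\theta(w)$. Then $\zeta:=(\xi-w\sinh\tau)/\cosh\tau$ belongs to $\widehat\partial\theta(w)$ and is therefore orthogonal to $w$. Thus

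$$[k+\xi]=[\nu(w,\tau)+\zeta],\qquad\|\nu(w,\tau)+\zeta\|^2=1+\|\zeta\|^2.$$

Let $(i,u)$ attain the minimum defining $\theta(w)$, and put $d:=\angle(u,w)$. By (11), $\rho(d)\le\Lambda$, so $d\le2\varepsilon$. Let $R$ be the plane rotation of $V$ through the angle $d$ with $Rw=[u]$, where $R=I$ if $d=0$. Then $\|R-I\|\le d$, and $\angle(Rv,v)\le d$ for all $v\neq0$. Consequently

$$\theta(v)\le M_i+f_i(\|u\|Rv)+\rho(d),$$

with equality at $v=w$. Hence $R\zeta\in\|u\|\widehat\partial f_i(u)$. Let $n$ be the vector given by the claim for $R\zeta$.

Suppose that $d>0$. Moving $w$ towards $[u]$ along the great circle decreases $\theta$ at rate at least $1/\varepsilon$, so $\|\zeta\|\ge1/\varepsilon$. Therefore $n+R\zeta\ne0$ and

$$\|(n+R\zeta)-(\nu(w,\tau)+\zeta)\|\le2+2\varepsilon\|\zeta\|\le4\varepsilon\|\zeta\|.$$

It follows that $(w,[k+\xi])\in\Gamma(p)_{8\varepsilon}$.

Suppose that $d=0$, so that $\tau=M_i+f_i(u)$. If $i\in I_0$, then (9) and (11) give $w\notin U_-$. Thus $n=\nu(w,\tau)$ and $(w,[k+\xi])\in\Gamma(p)$. If $i\in I_\sigma$, $\sigma=\pm1$, they give $w\in O_i$, so $n=\sigma w$. In this case $\sigma\tau\ge1/\varepsilon$, by (10) for $\sigma=1$ and by (8), (10), (11) for $\sigma=-1$. Hence $\|\nu(w,\tau)-n\|\le2\exp(-|\tau|)\le2\varepsilon$, and again $(w,[k+\xi])\in\Gamma(p)_{8\varepsilon}$.

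*Step 5: subgradients at the origin.* Let $\xi\in\widehat\partial q(0)$, that is, $q\ge\langle\xi,\cdot\rangle$.

If $\|\xi\|\ge1/\varepsilon$, take the largest $t\ge1$ with $q\ge\langle t\xi,\cdot\rangle$. Equality holds at some $w\in\mathbb S$, so $t\xi\in\widehat\partial q(w)$. Since $\|[k+\xi]-[k+t\xi]\|\le2\varepsilon$, Step 4 gives $(0,[k+\xi])\in\Gamma(p)_{10\varepsilon}$.

If $\|\xi\|<1/\varepsilon$, then $I_{-1}=\emptyset$, because otherwise $q(w_1)\le-1/\varepsilon$. Now $q\le p_0$ on $\mathbb S$. This follows from (7) and $\theta\le f_i$ if there is some $i\in I_0$, and otherwise $p_0\equiv+\infty$. Thus $p_0\ge\langle\xi,\cdot\rangle$ on $\mathbb S$, which means $\xi\in\widehat\partial p(0)$. Hence $(0,[k+\xi])\in\Gamma(p)$. □

For profiles on the equator $\mathbb S$ of $\mathbb H$, there is a converse without any approximation error.

**Proposition 3.3.** *If a profile $\mathcal K\subseteq\mathbb S_0\times\mathbb S$ is integrable, then there is a continuous $p:V\to\mathbb R$ with $p(0)=0$ and $\Gamma(p)\subseteq\mathcal K$.*

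*Proof.* Call a conical $q$ *$\eta$-aligned* if it takes a negative value and if $\xi\ne0$ and $(w,[\xi])\in\mathcal K_\eta$ for all $w\in\mathbb S$ and $\xi\in\partial_Lq(w)$. By compactness, these subgradients are then bounded away from zero. If $\Gamma(q)\subseteq\mathcal K_\eta$ with $\eta<1$, then $q$ is $2\eta$-aligned; the negative value comes from $0\notin\widehat\partial q(0)$. So there are $\eta_l$-aligned functions $q_l$ with $\eta_l\to0$. We first arrange that $q_{l+1}>q_l$ on $\mathbb S$.

Since $q_l$ has no local minimizer, $Z_l:=\mathbb S\cap\{q_l\le0\}$ is the closure of $\mathbb S\cap\{q_l<0\}$. Along a subsequence, $Z_l$ converges in the Hausdorff distance $d_H$ to a compact set $Z$. Choose $\delta_l\to0$ with $\delta_l>d_H(Z_l,Z)$. Replace $q_l$ by the minimum of $q_l\circ R$ over all orthogonal maps $R$ of $V$ with $\|R-I\|\le\delta_l$.

A Fréchet subgradient of this minimum is one of an active function $q_l\circ R$, so the new function is $(\eta_l+\delta_l)$-aligned. It is negative on $Z$, and its set $Z_l$ lies within $2\delta_l$ of $Z$. Passing to a further subsequence, we have $Z_{l+1}\subseteq\{q_l<0\}$.

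Successively replace $q_{l+1}$ by $\max\{Aq_{l+1},q_{l+1}/A\}$ with $A\ge1$. This preserves signs and, by Lemma 2.1(iv), alignment. Choose $c>0$ with $q_l<-c$ on $Z_{l+1}$. For large $A$ we have $Aq_{l+1}>q_l$ on the compact set $\mathbb S\cap\{q_l\ge-c\}$, and $q_{l+1}/A>-c>q_l$ on the rest of $\mathbb S$. We may thus assume that

$$d_l:=\min_{\mathbb S}(q_{l+1}-q_l)>0.$$

Put $\kappa_l:=-\min_{\mathbb S}q_l>0$ and $m_l:=\max_{\mathbb S}|q_l|$. Let $s_l>0$ be a lower bound for the norms of the subgradients of $q_l$ on $\mathbb S$. Choose $\gamma_l$ strictly decreasing to $0$ so fast that

$$\frac{\gamma_l}{d_l}+\frac{\gamma_l^{2/3}}{\kappa_l}+\frac{(\gamma_l+m_{l+1}\gamma_l/d_l)^{2/3}}{s_{l+1}}\to0.\tag{12}$$

Define $F:=\inf_l(\gamma_l+q_l)$ and $p:=F^{1/3}$. Where $\|v\|>\gamma_l/d_l$, all terms with index above $l$ exceed the $l$-th term. Hence $F$ is locally a finite minimum away from $0$. Together with $q_1\le F\le\gamma_l+q_l$, this shows that $F$ is continuous and $F(0)=0$.

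Let $w_l$ minimize $q_l$ on $\mathbb S$ and put $v_l:=2\gamma_lw_l/\kappa_l$. Then $F(v_l)\le-\gamma_l$. By (12), $v_l\to0$ and $p(v_l)/\|v_l\|\to-\infty$, so $\widehat\partial p(0)=\emptyset$.

As $0\neq v\to0$, the indices active at $v$ tend to infinity, because $(\gamma_l)$ is strictly decreasing. If $l+1$ is active, then $\|v\|\le\gamma_l/d_l$, and so $|F(v)|\le\gamma_l+m_{l+1}\gamma_l/d_l$. For $\xi\in\widehat\partial p(v)$, cubing a smooth minorant gives

$$3|F(v)|^{2/3}\xi\in\widehat\partial F(v)\subseteq\widehat\partial q_{l+1}(v).$$

By (12) and alignment, $\|\xi\|\to\infty$ and the distance from $([v],[\xi])$ to $\mathcal K$ tends to $0$ as $v\to0$. Hence $\Gamma(p)\subseteq\mathcal K$. □

## 4 Scalarization functions for variable domination structures

The *side* of a point $(y,z)\in\operatorname{gph}C$ is $[-\Pi(y+z)]$. In the coordinates of (5) it is $[v]$.

**Definition 4.1.** *Let $w\in\mathbb S_0$. Consider all sequences $(y_j,z_j)\to(\bar y,\bar z)$ in $\operatorname{gph}C$ and $x_j^*\in\widehat D^*C(y_j,z_j)(k_j^*)$ such that, if $w\ne0$, the sides of $(y_j,z_j)$ converge to $w$.*

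(i) *The* **coderivative from the side $w$** *is given by $x^*\in D_w^*C(k^*)$ if $(x_j^*,k_j^*)\to(x^*,k^*)$ for one such sequence.*

(ii) *The* **multiplier profile** *$\mathcal M(y^*)$ consists of the pairs $(w,e)$ for which one such sequence satisfies $k_j^*(k)=1$, $x_j^*+k_j^*\to y^*$ and $[k_j^*]\to e$.*

(iii) *The* **abnormal profile** *is $\mathcal S:=\{(w,e)\in\mathbb S_0\times\mathbb S:\ -e\in D_w^*C(e)\}$.*

Both sets are profiles by a diagonal argument. We have $D_w^*C\subseteq D_0^*C=D_L^*C(\bar y,\bar z)$, and (4) says exactly that $\mathcal S=\emptyset$.

**Proposition 4.2.** *Let $(w,e)\in\mathcal M(y^*)$. If $\langle e,k\rangle>0$, then $y^*\in k^*+D_w^*C(k^*)$ for $k^*:=e/\langle e,k\rangle$. Otherwise $(w,e)\in\mathcal S$.*

*Proof.* We have $1/\|k_j^*\|\to\langle e,k\rangle$. In the first case $k_j^*\to k^*$. In the second case $(x_j^*,k_j^*)/\|k_j^*\|\to(-e,e)$. □

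We can now prove the main result.

**Theorem 4.3.** *Let $2\le\dim Y<\infty$ and assume* (H).

(a) *For every $y^*\in\partial_L\varphi(\bar y)$, the profile $\mathcal M(y^*)$ is integrable.*

(b) *If $\mathcal S$ is not integrable, then (2) holds.*

(c) *If (4) holds, then*

$$\partial_L\varphi(\bar y)\subseteq\bigcup_{q\text{ conical}}\ \bigcap_{w\in\mathbb S_0}\ \bigcap_{k^*\in\partial_L\varphi_{A_q,k}(w)}\big(k^*+D_w^*C(k^*)\big),\tag{13}$$

*and the right-hand side of (13) is contained in that of (2).*

In (c), each subgradient has a fixed *multiplier cone* $A_q$: every subgradient of $\varphi_{A_q,k}$ is a multiplier from the corresponding side.

*Proof.* (a) By local closedness, $\min\{G,\bar t+\delta_0\}$ is finite and lsc near $(\bar y,0)$ for small $\delta_0>0$. The truncation does not change Fréchet subgradients at points where $G<\bar t+\delta_0$. We may therefore treat $G$ as finite and lsc there.

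Fix $\eta>0$. By (5) and the compactness of $\mathbb S_0\times\mathbb H$, there is an open neighborhood $W$ of $(\bar y,0,\bar t,y^*)$ such that

$$(u^*,\xi)\in\widehat\partial G(y,v),\quad(y,v,G(y,v),u^*)\in W\quad\Longrightarrow\quad([v],[k+\xi])\in\mathcal M(y^*)_\eta.\tag{14}$$

Choose $y_0^*\in\widehat\partial\varphi(y_0)$ with $y_0$ near $\bar y$, $\varphi(y_0)<\bar t+\delta_0$ and $(y_0,0,\varphi(y_0),y_0^*)\in W$. Take $h$ from Lemma 2.1(i), and a small closed ball $U$ around $y_0$ with $h<\varphi$ on $U\setminus\{y_0\}$. Define

$$p(v):=\min_{y\in U}\{G(y,v)-h(y)\}.$$

This function is finite and lsc near $0$, and $p(0)=0$. It is continuous at $0$, because $p(v)\le G(y_0,v)-h(y_0)$ and $G(y_0,\cdot)$ is upper semicontinuous.

Let $y(v)$ attain the minimum. Every cluster point $y'$ of $y(v)$ as $v\to0$ satisfies $\varphi(y')\le h(y')$. Hence $y(v)\to y_0$ and $G(y(v),v)\to\varphi(y_0)$. The inequality $G(y,v')\ge h(y)+p(v')$, $y\in U$, is an equality at $(y(v),v)$. For small $v$ it follows that

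$$\xi\in\widehat\partial p(v)\ \Longrightarrow\ (\nabla h(y(v)),\xi)\in\widehat\partial G(y(v),v).$$

Now (14) gives $\Gamma(p)\subseteq\mathcal M(y^*)_\eta$. By Theorem 3.2 there is a conical $q$ with $\Gamma(q)\subseteq\mathcal M(y^*)_{2\eta}$.

(b) Let $y^*\in\partial_L\varphi(\bar y)$. By (a), $\mathcal M(y^*)$ is not contained in $\mathcal S$. Apply Proposition 4.2 to a pair in $\mathcal M(y^*)\setminus\mathcal S$.

(c) Let $y^*\in\partial_L\varphi(\bar y)$. By Proposition 4.2 and compactness, $\langle e,k\rangle$ is bounded away from zero on $\mathcal M(y^*)$. Take conical $q_j$ with $\Gamma(q_j)\subseteq\mathcal M(y^*)_{1/j}$. For large $j$ their gradients are uniformly bounded, so a subsequence converges locally uniformly to a conical $q$. Lemma 2.2 gives $\Gamma(q)\subseteq\mathcal M(y^*)$, and Proposition 4.2 yields (13). The last assertion holds because $\partial_Lq(0)\ne\emptyset$. □

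The next theorem shows that every conical function occurs and that the condition in (b) is sharp.

**Theorem 4.4.** *Let $2\le\dim Y<\infty$.*

(a) *For every conical $q$ and every $y^*\in Y$, there is a pair $(C,\bar y)$ satisfying* (H) *with $\partial_L\varphi(\bar y)=\{y^*\}$ and $\mathcal M(y^*)=\Gamma(q)$.*

(b) *Let $\mathcal K\subseteq\mathbb S_0\times\mathbb S$ be a profile. Then (2) holds for all $(C,\bar y)$ satisfying* (H) *and $\mathcal S\subseteq\mathcal K$ if and only if $\mathcal K$ is not integrable. The equivalence remains true if (3) is also imposed.*

*Proof.* For a continuous $p$ with $p(0)=0$, apply Lemma 2.3 to

$$G_0(y,v):=\langle y^*,y\rangle+p(v)-1.$$

Then $\varphi$ is affine near $\bar y=0$, so (3) holds and $\partial_L\varphi(0)=\{y^*\}$. By (5), $\mathcal M(y^*)=\Gamma(p)$. Taking $p=q$ proves (a).

In (b), sufficiency is Theorem 4.3(b). For necessity, let $\mathcal K$ be integrable and take $p$ from Proposition 3.3. Then $\partial_Lp(0)=\emptyset$, because $\Gamma(p)\subseteq\mathbb S_0\times\mathbb S$. By (5), the right-hand side of (2) is empty, so (2) fails.

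It remains to verify $\mathcal S\subseteq\mathcal K$. For $(w,e)\in\mathcal S$, formula (5) gives

$$(\zeta_j,-\lambda_j)\in\widehat N((v_j,p(v_j));\operatorname{epi}p),\qquad v_j\to0,\quad\zeta_j\to e,\quad0\le\lambda_j\to0,$$

with $[v_j]\to w$ if $w\ne0$. By Lemma 2.1(ii) we may arrange that $\lambda_j>0$ without changing these limits. Then $\zeta_j/\lambda_j\in\widehat\partial p(v_j)$, and $(w,e)\in\Gamma(p)\subseteq\mathcal K$. □

## 5 Applications and examples

### 5.1 Verifiable qualification conditions

**Corollary 5.1.** *Let $2\le\dim Y<\infty$ and assume* (H).

(a) *Suppose that for some nonempty compact $T\subseteq V$ there are no $v\in T$ and $e\in-N_L(v;T)$ with $([v],e)\in\mathcal S$. Then $\mathcal S$ is not integrable, and (2) holds.*

(b) *If $\mathcal S$ contains no pair with a given side $w\in\mathbb S$, then (2) holds with $D_w^*C$ in place of $D_L^*C(\bar y,\bar z)$.*

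*Proof.* (a) Suppose that $\Gamma(q_j)\subseteq\mathcal S_{1/j}$ for conical $q_j$, and let $v_j$ minimize $q_j$ on $T$. Lemma 2.1(iii) gives $\xi_j\in\partial_Lq_j(v_j)\cap(-N_L(v_j;T))$, and necessarily $\|\xi_j\|\to\infty$. A cluster point $(v,e)$ of $(v_j,[\xi_j])$ satisfies $e\in-N_L(v;T)$ and $([v],e)\in\mathcal S$, a contradiction.

(b) An integrable profile contains a pair with side $w$, since it is compact and $\partial_Lq(w)\ne\emptyset$ for every conical $q$. Apply Theorem 4.3(a) and Proposition 4.2. □

The choice $T=\{0\}$ gives (4). The choice $T=\{w\}$ shows that it suffices to check (4) from a single side. The unit ball of $V$ gives a condition of quasi-normality type, namely that $\mathcal S$ contains no pair $(w,-w)$.

**Remark 5.2.** A profile can fail all three of these tests and still be nonintegrable. Let $V=\mathbb R^2$ and $w_s=(\cos s,\sin s)$. Suppose that for $0<s<\pi$ the only pair of $\mathcal K$ with side $w_s$ is $(w_s,-w_{2s})$, while the other sides carry arbitrary pairs.

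Assume $\Gamma(q)\subseteq\mathcal K_\eta$ with $\eta$ small, and put $Q(s):=q(w_s)$. For almost all $s\in[\pi/8,7\pi/8]$, the direction of $(Q(s),Q'(s))$ is close to $(-\cos s,-\sin s)$. So $Q$ decreases on this interval, yet is negative near $\pi/4$ and positive near $3\pi/4$. Hence $\mathcal K$ is not integrable.

### 5.2 Two examples

**Example 5.3.** Let $Y=\mathbb R^2$ and $k=(0,1)$, and identify $V$ with $\mathbb R$. Apply Lemma 2.3 to

$$G_0(y,v):=-1-\sqrt{\max\{v-y_1^2,0\}}.$$

Since $G_0$ is constant for $v<0$, there is no abnormal pair with side $-1$, and Corollary 5.1 applies. This remains so after adding any Lipschitz function of $(y,v)$ that vanishes at the origin.

The earlier conditions fail for $G_0$. The gradients at $y=0$, $v\downarrow0$ give $(1,-1)\in\mathcal S$, which violates both (4) and the ball test.

Next consider the constraint mapping $(y,t)\mapsto(y,tk-y)-\operatorname{gph}C$, whose zero set is $\operatorname{epi}\varphi$. For small $s>0$, the point $(0,-1-s)$ has distance $s$ from $\operatorname{epi}\varphi$, while its residual is at most $s^2$. So the mapping is not metrically subregular.

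Finally, the right-hand side of (2) is $\{0\}$, whereas $\partial G_0/\partial y_1=y_1/\sqrt{v-y_1^2}$ takes every real value arbitrarily near the origin. Asymptotic regularity [13] would place all these limits in the right-hand side of (2), so it fails as well.

**Example 5.4.** Let $Y=\mathbb R^3$, $k=(0,0,1)$, $\bar y=(0,1,0)$, and consider the pointed convex cones

$$C(y):=\{z:\ z_3\ge|z_1|+|z_2|+|y_1|z_2\}.$$

Near $(\bar y,0)$ we have $G(y,v)=y_3+|y_1+v_1|+(y_2+v_2)(1-|y_1|)$. This function is locally Lipschitz, so (3) and (4) hold. The right-hand side of (2) is $[-2,2]\times\{(1,1)\}$.

Near $(\bar y,0)$, Fréchet subgradients of $G$ exist only where $y_1\ne0$. Along sequences with $v_1>0$, their first components have nonnegative limits. Along sequences with $v_1<0$, the limits are nonpositive. The sides $\pm(1,0,0)$ therefore reduce the right-hand side of (13) to $\{(0,1,1)\}$. This is exactly $\partial_L\varphi(\bar y)$, since $\varphi(y)=y_3+y_2+|y_1|(1-y_2)$ near $\bar y$.

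### 5.3 Infinite-dimensional spaces

The proof of [4, Theorem 4.7] treats a subset $\Omega_1$ of $Y\times\mathbb Rk\times\mathbb R$ as sequentially normally compact in $Y\times Y\times\mathbb R$. This fails when $\dim Y=\infty$, and the theorem then needs an additional assumption.

**Proposition 5.5.** *For every infinite-dimensional Asplund space $Y$ and every $k\ne0$, there is a pair $(C,\bar y)$ satisfying* (H), *(3) and (4) for which (2) fails.*

*Proof.* Take $\ell\in Y^*$ with $\ell(k)=1$ and put $V=\ker\ell$. By the Josefson–Nissenzweig theorem [8, Chapter XII], there are $f_n\in V^*$ with $\|f_n\|=1$ and $f_n\to0$ weak\*. Let $\psi:\mathbb R\to[0,1]$ be smooth, with support in $(3/4,3/2)$ and $\psi(1)=1$. Apply Lemma 2.3 to

$$G_0(y,v):=-1+\sum_{n\ge1}4^{-n}\psi(2^n\ell(y))\sin\big(4^n(\ell(y)-2^{-n}+nf_n(v))\big).$$

The summands have disjoint supports, and $|G_0+1|\le2\ell(y)^2$. Thus $G_0$ is everywhere Fréchet differentiable. Its derivative vanishes off these supports. On the $n$-th support it has the form

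$$\big((\tau+O(2^{-n}))\ell,\ n\tau f_n\big),\qquad|\tau|\le1.$$

The Fréchet normals to $\operatorname{epi}G_0$ have the form $\lambda(\nabla G_0,-1)$ with $\lambda\ge0$. Consider a weak\* convergent, hence bounded, sequence of them at points tending to $(0,0,-1)$. Along the terms with nonzero derivative, $n\to\infty$ and $\lambda n\tau$ is bounded. So $\lambda\tau\to0$ and $\lambda n\tau f_n\to0$ weak\*. The limiting normal cone is therefore $\{(0,0,-\lambda):\lambda\ge0\}$. By (5), condition (4) holds and the right-hand side of (2) is $\{0\}$.

The function $\varphi$ has a bounded derivative near $0$, so it is Lipschitz there and (3) holds. But $\nabla\varphi(2^{-n}k)=\ell$ for large $n$, and hence $0\ne\ell\in\partial_L\varphi(0)$. □

## Conclusions

In finite dimensions and under (H), every limiting subgradient of $\varphi$ has an integrable multiplier profile. This determines exactly which upper bounds on the abnormal profile guarantee (2), and it gives the smaller estimate (13) when (4) holds. The results are upper estimates, and we do not claim equality in (13) in general. An extension to infinite dimensions would require additional hypotheses, by Proposition 5.5.
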